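# Robust Posteriors Are Private: A Zero–One Law for Bayesian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When is a sample from an unmodified Bayesian posterior differentially private? Existing guarantees assume that the log-likelihood is bounded, concave or light-tailed. We show that the weakest possible condition is enough. In any i.i.d. model and for any prior, suppose that changing one record never moves the posterior by more than $\tau<1$ in total variation. Then the posterior is $(\epsilon,\delta)$-differentially private for every $\epsilon$, with $\delta=O_\tau(e^{-\epsilon/\beta})$, where $\beta$ solves $\tau=\beta(1+\beta)^{-1-1/\beta}$. This exponent is optimal for every $\tau$. Thus total variation robustness, KL robustness, approximate privacy and Rényi privacy are equivalent for posteriors. Each holds exactly when observing a record raises its own predictive density by a bounded factor. We deduce limits on how fast any private prior can learn. Finally, we characterise the compact families in which the prior alone can provide arbitrarily strong privacy with sublinear regret.

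## 1 Introduction

A Bayesian statistician who publishes a sample from the posterior is running a randomised algorithm on the data. Dimitrakakis et al. (2017) asked whether this randomness already protects the records, so that privacy could be obtained just by choosing the prior. They proved pure differential privacy when the log-likelihood is uniformly Lipschitz in the data. Under a weaker, stochastic Lipschitz assumption they obtained robustness: neighbouring datasets have posteriors that are close in KL divergence and total variation. They also sought necessary and sufficient conditions, suggested that robustness and privacy are closely connected, and left open what a private prior costs in learning.

For a general algorithm, robustness is a poor substitute for privacy. An algorithm that publishes the entire dataset with probability $\tau$ has total variation sensitivity $\tau$. It is not $(\epsilon,\delta)$-private for any $\epsilon$ once $\delta<\tau$. Later work has therefore controlled the tails of the privacy loss through assumptions on the model.

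We show that no such assumption is needed. *A Bayesian posterior cannot fail rarely but catastrophically.* Suppose some unlikely set of parameters would give a record away. Bayesian inference is consistent, so further data can make that set likely, and on the way the record acquires a large influence on the posterior. Robustness on larger datasets therefore limits rare failures on the present one. Our main result makes this argument exact.

*Summary of setting.* The statistician fixes a family of densities and a prior, both public. The records are modelled as i.i.d., but the guarantees must hold for arbitrary datasets of every size. The statistician computes the ordinary posterior and releases one or more samples from it. The family may be infinite-dimensional, and its log-likelihood may be unbounded and non-concave.

Our contributions are the following.

- We prove that every robust posterior is private, and determine the optimal exponential decay of $\delta$ and the critical Rényi order for each level of robustness.
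- We give necessary and sufficient conditions for private Bayesian inference. One involves only the predictive rule, and determines the level of privacy up to universal constants when $\tau\le1/2$.
- We show that every prior of sensitivity $\tau\le 1/2$ needs order $\tau^{-2}$ records to change its predictions, and obeys the packing bounds that approximate privacy usually avoids.
- We characterise the compact families for which strong privacy is compatible with learning.

*Paper organisation.* Section 2 gives the setting. Section 3 shows that robustness improves itself, and Section 4 derives the consequences for privacy and utility, with matching lower bounds. Section 5 contains examples and Section 6 discusses related work. Proofs are in Appendices A and B.

## 2 Problem Setting

### 2.1 Definitions and Notation

Records lie in $\mathcal X$ and parameters in $\Theta$, both standard Borel spaces. The family consists of probability densities $p_\theta(x)$ with respect to a $\sigma$-finite measure $\nu$, jointly measurable in $(\theta,x)$. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, and $\mathsf D_\alpha$ for the Rényi divergence of order $\alpha$. The letter $C$ denotes a universal constant whose value may change.

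**Bayesian inference.** A dataset $D$ is a finite, possibly empty, multiset of records, and $D+x$ is $D$ with $x$ added. Given a prior $\xi$, put
$$p_\theta(D)=\prod_{x\in D}p_\theta(x),\qquad \phi(D)=\int p_\theta(D)\,d\xi(\theta),\qquad d\xi_D=\frac{p_\theta(D)}{\phi(D)}\,d\xi .$$
Expectation under the posterior $\xi_D$ is written $\mathbb E_D$. The predictive density and the normalised likelihood are
$$m_D(x)=\mathbb E_D\,p_\theta(x),\qquad r_{D,x}(\theta)=\frac{p_\theta(x)}{m_D(x)}=\frac{d\xi_{D+x}}{d\xi_D}(\theta).$$

**Privacy and robustness.** Neighbouring datasets are those of the form $D+x$ and $D+y$. The *privacy profile* of the prior is
$$\delta_\xi(\epsilon)=\sup_{D,x,y,B}\ \big[\xi_{D+x}(B)-e^\epsilon\xi_{D+y}(B)\big],\qquad\epsilon\ge0 .$$
A posterior sample is $(\epsilon,\delta)$-differentially private exactly when $\delta\ge\delta_\xi(\epsilon)$. The *sensitivity* of the prior is
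$$\tau(\xi)=\delta_\xi(0)=\sup_{D,x,y}\|\xi_{D+x}-\xi_{D+y}\| .$$
For $\tau\in(0,1)$, we call $\xi$ *$\tau$-robust* if $\tau(\xi)\le\tau$.

**Reinforcement.** We measure how much a record can raise its own predictive density by
$$K=\sup_{D,x}\frac{m_{D+x}(x)}{m_D(x)}=\sup_{D,x}\mathbb E_D\,r_{D,x}^2\ \in[1,\infty].$$

**The exponent.** Throughout, $\beta=\beta(\tau)>0$ is the solution of
$$\tau=\beta(1+\beta)^{-1-1/\beta}=\max_{0<\lambda<1}(1-\lambda)\lambda^{1/\beta}.\tag{1}$$
The right side increases from $0$ to $1$ with $\beta$. We have $\beta\sim e\tau$ as $\tau\to0$, $\beta(1/4)=1$ and $2<\beta(1/2)<4$. Since $1\le(1+\beta)^{1/\beta}\le e$,
$$\tau\le\frac{\beta}{1+\beta}\le e\tau.\tag{2}$$

### 2.2 Our Main Assumptions

We make two standing assumptions. The first says that the posterior is always defined.

**Assumption 1.** $0<\phi(D)<\infty$ for every dataset $D$.

The second excludes inconsistent choices of densities on null sets.

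**Assumption 2.** Parameters that give the same distribution have the same density function.

Assumption 2 holds for identifiable families, for probability mass functions, and for continuous densities when $\nu$ has full support. Regression is covered by giving the covariates any fixed positive density, which cancels from the posterior.

### 2.3 Summary of Results

Let $\delta^\star(\tau,\epsilon)$ be the supremum of $\delta_\xi(\epsilon)$ over all families and all $\tau$-robust priors. Theorems 4 and 9 show that, for every $\tau\in(0,1)$ and $\epsilon\ge0$,
$$\boxed{\ \tau\,e^{-\epsilon/\beta}\ \le\ \delta^\star(\tau,\epsilon)\ \le\ \frac{C}{(1-\tau)^5}\,\tau\,e^{-\epsilon/\beta}.\ }$$
For $\tau\le1/2$, a $\tau$-robust posterior is therefore $(\epsilon,\delta)$-private for every $\delta\le\tau$ with $\epsilon=\beta\ln(C\tau/\delta)$, and only the value of $C$ can be improved.

## 3 Robustness of the Posterior Distribution

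Robustness bounds only the first absolute moment of $r_{D,x}-1$. The following observation lets us extract much more. Although the posterior moves in jumps, the same bound holds along the whole segment of any jump that makes $x$ less likely.

**Lemma 1.** Let $\xi$ be $\tau$-robust.

1. $\|\xi_D-\xi_{D+x}\|\le\tau$ for all $D,x$.
2. Suppose $m_{D+y}(x)\le m_D(x)$. Let $\mu$ be a convex combination of $\xi_D$ and $\xi_{D+y}$, and let $s=\mathbb E_\mu\, p_\theta(x)$. Then $\mathbb E_\mu(s-p_\theta(x))_+\le\tau s$.

Combined with a martingale argument, this gives a tail bound.

**Theorem 2.** Let $\xi$ be $\tau$-robust. For all $D,x$ and $s>0$,
$$\xi_D(r_{D,x}\le s)\le\big((1+\beta)s\big)^{1/\beta}\le e\,s^{1/\beta}.\tag{3}$$
Moreover, if $\epsilon=k\ln(1+\beta)$ for an integer $k\ge0$, then for all events $B$,
$$\xi_D(B)\le e^\epsilon\xi_{D+x}(B)+\tau e^{-\epsilon/\beta}.\tag{4}$$

In particular, all the posteriors of a robust prior have the same null sets. The upper tail of $r_{D,x}$ is governed by $K$, which is finite exactly for robust priors.

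**Theorem 3.**

1. If $K<\infty$, then $\tau(\xi)\le\sqrt{1-1/K}$. Furthermore, for all $D,x,y$ and integers $j\ge1$,
$$K^{-2}\le\frac{m_{D+y}(x)}{m_D(x)}\le K,\qquad \mathbb E_D\,r_{D,x}^{\,j}\le K^{j(j-1)/2}.\tag{5}$$
2. If $\xi$ is $\tau$-robust, then $K\le(1+\beta)\big(2/(1-\tau)\big)^{1+\beta}$. If also $\tau\le1/2$, then $\ln K\le C\tau^2$.

Thus $\tau(\xi)\le\sqrt{\ln K}\le C\tau(\xi)$ whenever $\tau(\xi)\le1/2$.

## 4 Privacy and Utility

### 4.1 Differential Privacy of Robust Posteriors

We can now state the main theorem.

**Theorem 4.** Let $\xi$ be $\tau$-robust and put $A=C(1-\tau)^{-5}$. Let $P,Q$ be the posteriors of any two neighbouring datasets.

1. For all $z\ge0$, $\;P\big(\ln\frac{dP}{dQ}\ge z\big)\le Ae^{-z/\beta}$.
2. For all $\epsilon\ge0$, $\;\delta_\xi(\epsilon)\le eA\,\tau e^{-\epsilon/\beta}$.
3. For $1<\alpha<1+1/\beta$, the divergence $\mathsf D_\alpha(P\|Q)$ is bounded in terms of $\alpha$ and $\tau$ alone. For $1<\alpha\le1+1/(2\beta)$ it is at most $9A\beta^2\alpha$.

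If robustness is known only for datasets of size at least $n$, the conclusions hold for those sizes. To see this, apply the theorem with $\xi_D$ as the prior, for each $D$ of size $n-1$.

### 4.2 Necessary and Sufficient Conditions

**Corollary 5 (Zero–one law).** The following are equivalent.

1. $\tau(\xi)<1$.
2. The KL divergence between neighbouring posteriors is uniformly bounded.
3. The posterior is $(\epsilon,\delta)$-differentially private for some $\epsilon<\infty$ and $\delta<1$.
4. For some $\alpha>1$, the divergence $\mathsf D_\alpha$ between neighbouring posteriors is uniformly bounded.
5. $K<\infty$.
6. There are $c,L_0>0$ with $\xi_D(|\ln r_{D,x}|>L)\le e^{-c(L-L_0)}$ for all $D$, $x$ and $L\ge L_0$.

If these hold, $\delta_\xi(\epsilon)\to0$ exponentially fast. Otherwise $\delta_\xi(\epsilon)=1$ for every $\epsilon$.

Condition 6 has the form of the stochastic Lipschitz assumption of Dimitrakakis et al. (2017), but it is centred, applies to one record at a time, and is required of every posterior. In this form, the exponential tail that they postulated is both necessary and sufficient.

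### 4.3 Distinguishability of Datasets

A general algorithm of sensitivity $\tau$ may reveal its input after about $1/\tau$ runs. A posterior lasts quadratically longer.

**Corollary 6.** Let $\tau=\tau(\xi)\in(0,1/2]$. For every $\delta\in(0,1)$, releasing $N$ independent posterior samples is $(\epsilon,\delta)$-differentially private with
$$\epsilon=C\Big(N\tau^2+\tau\sqrt{N\ln(1/\delta)}+\tau\ln(1/\delta)\Big).$$
The least $N$ for which some pair of neighbours can be distinguished, with both error probabilities at most $1/3$, is within universal constant factors of $\tau^{-2}$.

### 4.4 Trading off Learning and Privacy

The same rigidity limits what a private prior can learn.

**Corollary 7.** Let $\xi$ be $\tau$-robust with $\tau\le1/2$. For every dataset $D$ of size $n$ and every event $B$,
$$\|m_D-m_\emptyset\|\le Cn\tau^2,\qquad \xi_D(B)\le e^{Cn^2\tau^2}\sqrt{\xi(B)} .$$

An $(\epsilon,\delta)$-private prior has sensitivity at most $\epsilon+\delta$. So, for $\epsilon+\delta\le1/2$, its predictions barely change until it has seen order $(\epsilon+\delta)^{-2}$ records.

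Next, suppose that each of $J>4$ disjoint events has posterior probability at least $1/2$ on some dataset of size $n$. The second inequality forces $n\ge\sqrt{\ln(J/4)}/(C\tau)$. In contrast, an $(\epsilon,\delta)$-private algorithm can report the common value of $O(\epsilon^{-1}\ln(1/\delta))$ identical records from a domain of any size (Korolova et al., 2009). No choice of family and prior reproduces this.

We next ask which families allow strong privacy together with eventual learning. Call a family *compact* if $\mathcal X$ is a compact metric space, $\nu$ is a probability measure of full support, and the functions $\ell_\theta=\ln p_\theta$ are continuous and form a compact set in the uniform norm. We identify $\theta$ with $\ell_\theta$. Define the regret of a prior and the *convexity defect* of the family by
$$\mathrm{Reg}_n(\xi)=\sup_{|D|=n}\ln\frac{\max_\theta p_\theta(D)}{\phi(D)},\qquad 
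\Delta=\max_{\theta_1,\theta_2}\min_\theta\int\big(\sqrt{p_{\theta_1}p_{\theta_2}}-p_\theta\big)_+\,d\nu .$$
Thus $\Delta=0$ exactly when the geometric mean of any two members lies below some member.

**Theorem 8.** Consider a compact family.

1. If $\|\xi_{D+x}-\xi_{D+y}\|\le\tau$ whenever $|D|<n$, then $\mathrm{Reg}_n(\xi)\ge n(\Delta-\tau)$. Every prior of full support has $\tau(\xi)\ge\Delta$.
2. If $\Delta=0$, there are priors $\xi^{(n)}$ with $\mathrm{Reg}_n(\xi^{(n)})=o(n)$ and the following property. For any $\epsilon,\delta>0$ and all large $n$, the posterior of $\xi^{(n)}$ is $(\epsilon,\delta)$-private on all datasets of size at most $n$.

Hence, if the prior may depend on the horizon, arbitrarily strong privacy is compatible with sublinear regret if and only if $\Delta=0$.

### 4.5 Lower Bounds

Our exponent is optimal even for one-parameter families on three letters.

**Theorem 9.** For every $\tau\in(0,1)$ there is a sequence of families on $\mathcal X=\{0,+,-\}$, with $\tau$-robust priors, along which, for every $\epsilon\ge0$,
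$$\sup_B[\xi(B)-e^\epsilon\xi_{0}(B)]\to\tau e^{-\epsilon/\beta},\qquad \sup_B[\xi_{+}(B)-e^\epsilon\xi_{0}(B)]\to\tau e^{-\epsilon/\beta},$$
and $\mathsf D_{1+1/\beta}(\xi_+\|\xi_0)\to\infty$. Here $\xi_0$ and $\xi_+$ are the posteriors after one record.

So (4) is exactly sharp, and $1+1/\beta$ is the critical Rényi order. For example, $\tau$-robustness gives a universal bound on the $\chi^2$ divergence between neighbouring posteriors if and only if $\tau<1/4$.

## 5 Examples

The criterion $K<\infty$ can often be read from the predictive rule. Our first example is nonparametric and has unbounded log-likelihood.

**Lemma 10 (Pólya trees).** Consider the Pólya tree prior on densities on $\{0,1\}^{\mathbb N}$, with independent $\mathrm{Beta}(a_k,a_k)$ splits at level $k$. Assume $S=\sum_k1/a_k<\infty$, the standard condition for absolute continuity (Kraft, 1964). Then $K\le e^S$, so Theorem 4 applies with $\tau=\sqrt{1-e^{-S}}$.

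**Lemma 11 (Convexity defect).** Among compact families, $\Delta=0$ for convex sets of densities and for exponential families with a convex set of natural parameters. Every finite Bernoulli family with at least two members has $\Delta>0$.

The last lemma shows that Theorem 4 depends on each feature of our setting.

**Lemma 12 (Limits of the theorem).** Robustness implies no bound on $\delta$ that depends only on $\tau,\epsilon$ and vanishes as $\epsilon\to\infty$, after any one of these changes:

1. robustness is assumed only up to a fixed dataset size;
2. the likelihood is replaced by unnormalised weights, as in a Gibbs posterior;
3. robustness is assumed only for adding a record, with $\tau=1/2$.

The constant in the third part is the exact threshold. Sensitivity $\tau<1/2$ for additions implies sensitivity at most $2\tau<1$ for replacements.

## 6 Discussion

For exact Bayesian inference, robustness and privacy are the same property. To certify privacy with a very small $\delta$, it suffices to bound the posterior mean deviation, or the variance, of one normalised likelihood, uniformly over datasets and records.

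### 6.1 Related Work

**Differential privacy of posteriors.** Posterior sampling is an instance of the exponential mechanism of McSherry and Talwar (2007). Dimitrakakis et al. (2017) and Wang et al. (2015) proved pure privacy under boundedness assumptions, and Foulds et al. (2016) studied the resulting loss of efficiency. Minami et al. (2016) and Gopi et al. (2022) replaced boundedness by convexity and Lipschitz continuity in the parameter. Geumlek et al. (2017) analysed Rényi privacy for exponential families and generalised linear models. Hu et al. (2024) obtained guarantees for typical data under contamination.

The closest work is that of Zhou and Liu (2026). They express the Rényi divergence between neighbouring posteriors through exponential moments of the log-likelihood ratio, and derive privacy when that ratio is bounded, sub-Gaussian or sub-exponential. Theorem 4 shows that sub-exponential tails follow from any non-trivial guarantee that is uniform in the sample size. Calculations for a particular model can of course give better constants. The last bound in Theorem 4 is truncated concentrated privacy in the sense of Bun et al. (2018), and Corollary 7 parallels the packing bounds of Bun and Steinke (2016).

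**Robustness and privacy.** Dwork and Lei (2009), Hopkins et al. (2023) and Asi et al. (2023) derive private algorithms from robust estimators. Bun et al. (2023) do so from other forms of stability. These reductions construct a new algorithm, whereas here the algorithm is unchanged.

**Self-improving inequalities.** The bound $\mathbb E_D|r_{D,x}-1|\le2\tau$ is a Bayesian analogue of the Gurov–Reshetnyak condition in harmonic analysis, with posteriors in place of cubes. Korenovskyy et al. (2002) proved that this condition improves itself throughout its non-trivial range. Korenovskii (1992, 2003) found the exact exponents for functions on an interval, and both the exponent in (1) and the extremal power function come from that theory. Those results use averages that vary continuously. Posteriors jump, and Lemma 1 shows that under Hamming neighbours the jumps cost nothing. Theorem 9 shows that the extremal function can be approached by a normalised model that is robust on every dataset.

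We also use the consistency argument of Doob (1949) and the comparison of densities by relative log-concavity (Whitt, 1985). The condition $\Delta=0$ is a midpoint form of the concave-like property of Fan (1953).

### 6.2 Future Directions

We have treated i.i.d. models, and do not know which dependent models obey the same law. The optimal prefactor in Theorem 4 is open. It is also open whether the second part of Theorem 8 can always be achieved by one prior for all horizons.

## Appendix A. Proofs of Main Results

**Proof of Lemma 1.** Since each $p_\theta$ integrates to one, Fubini's theorem gives
$$\xi_D=\int\xi_{D+y}\,m_D(y)\,d\nu(y).$$
Part 1 follows from the convexity of total variation.

For part 2, write $\mu=(1-w)\xi_D+w\xi_{D+y}$ and define $d\mu'=s^{-1}p_\theta(x)\,d\mu$. Then
$$\mu'=(1-w')\xi_{D+x}+w'\xi_{D+y+x},\qquad w'=w\,m_{D+y}(x)/s\le w .$$
Consequently
$$\mu-\mu'=(1-w)(\xi_D-\xi_{D+x})+w'(\xi_{D+y}-\xi_{D+y+x})+(w-w')(\xi_{D+y}-\xi_{D+x}).$$
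The coefficients are non-negative and sum to one. The first two differences have norm at most $\tau$ by part 1, and the third by robustness. Hence $\mathbb E_\mu(1-p_\theta(x)/s)_+=\|\mu-\mu'\|\le\tau$. ∎

**Proof of Theorem 2.** Fix $D,x$ and write $Y(\theta)=p_\theta(x)$. We first show that
$$\mathbb E_D(s-Y)_+\le\frac{\tau s}{u-s}\,\mathbb E_D(u-Y)_+\qquad\text{for }0<s\le m_D(x),\ u>s.\tag{6}$$
Put $f=(s-Y)_+-\frac{\tau s}{u-s}(u-Y)_+$. This function is bounded, and $f\le0$ wherever $Y\ge s$. Call a dataset $D'$ *bad* if $m_{D'}(x)\ge s$ and $\mathbb E_{D'}f>0$. We must show that $D$ is not bad.

*Step 1: if $D'$ is bad and $\mathbb E_{D'+y}f>0$, then $D'+y$ is bad.* Otherwise $m_{D'+y}(x)<s\le m_{D'}(x)$. Some convex combination $\mu$ of $\xi_{D'}$ and $\xi_{D'+y}$ then has $\mathbb E_\mu Y=s$, and it satisfies $\mathbb E_\mu f>0$. But Lemma 1 gives $\mathbb E_\mu(s-Y)_+\le\tau s$, and Jensen's inequality gives $\mathbb E_\mu(u-Y)_+\ge u-s$. So $\mathbb E_\mu f\le0$, a contradiction.

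*Step 2: further data reveal $Y$.* Draw $\theta\sim\xi_D$ and then $X_1,X_2,\dots$ i.i.d. from $p_\theta$. Let $D_t=D+X_1+\dots+X_t$. By Bayes's rule,
$$F_t:=\mathbb E_{D_t}f=\mathbb E[f(\theta)\mid X_1,\dots,X_t],\qquad m_{D_t}(x)=\mathbb E[Y(\theta)\mid X_1,\dots,X_t].$$
Let $\theta'$ be a conditionally independent copy of $\theta$ given the whole sequence. Apply the strong law of large numbers on a countable algebra generating the Borel sets of $\mathcal X$. It shows that $\theta$ and $\theta'$ almost surely give the same distribution. By Assumption 2, $Y(\theta)=Y(\theta')$ almost surely, so $Y(\theta)$ is almost surely a function of the sequence. It is integrable by Assumption 1. Lévy's theorem now gives $F_t\to f(\theta)$ and $m_{D_t}(x)\to Y(\theta)$ almost surely.

*Step 3: stopping.* Suppose $D$ is bad, and let $T=\inf\{t:F_t\le0\}$. On $\{T=\infty\}$, every $D_t$ is bad by Step 1. There $Y(\theta)\ge s$ by Step 2, and so $F_\infty=f(\theta)\le0$. Thus $F_T\le0$ almost surely. Optional stopping for the bounded martingale $F_t$ gives $F_0=\mathbb EF_T\le0$, a contradiction. This proves (6).

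*Step 4: iteration.* Write $r=r_{D,x}$ and $H(s)=\mathbb E_D(1-r/s)_+$. The function $H$ is non-decreasing, $H(1)\le\tau$, and
$$H(e^{-\epsilon})=\sup_B\,[\xi_D(B)-e^\epsilon\xi_{D+x}(B)].$$
Let $\lambda=1/(1+\beta)$, so that $\tau=(1-\lambda)\lambda^{1/\beta}$. For $s\le1$, apply (6) at the levels $s\,m_D(x)$ and $s\,m_D(x)/\lambda$ to get
$$H(s)\le\frac{\tau}{1-\lambda}H(s/\lambda)=\lambda^{1/\beta}H(s/\lambda).$$
Hence $H(\lambda^k)\le\tau\lambda^{k/\beta}$, which is (4). By monotonicity,
$$H(s)\le\tau(s/\lambda)^{1/\beta}=(1-\lambda)s^{1/\beta}\qquad(0<s\le1).$$
For $s\le\lambda$ this gives
$$(1-\lambda)\,\xi_D(r\le s)\le H(s/\lambda)\le(1-\lambda)(s/\lambda)^{1/\beta},$$
which is (3). For $s>\lambda$, (3) is trivial. ∎

**Proof of Theorem 3.** *Part 1.* The moment bound follows from
$$\mathbb E_Dr_{D,x}^{\,j}=\prod_{i=0}^{j-1}\frac{m_{D+ix}(x)}{m_D(x)}\le\prod_{i=0}^{j-1}K^i,$$
where $D+ix$ has $i$ extra copies of $x$.

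Put $a=r_{D,x}$ and $b=r_{D,y}$, and let $q=\mathbb E_D[ab]=m_{D+y}(x)/m_D(x)>0$. Cauchy–Schwarz gives $q\le K$. Moreover,
$$\mathbb E_D[a^2b]=q\,\frac{m_{D+y+x}(x)}{m_D(x)}\le Kq^2,$$
and symmetrically $\mathbb E_D[ab^2]\le Kq^2$. Let $h=\mathbb E_D[2ab/(a+b)]$, with $0/0=0$. By Cauchy–Schwarz,
$$q^2\le\frac h2\,\mathbb E_D[ab(a+b)]\le hKq^2,$$
so $h\ge1/K$. It follows that $q\ge(\mathbb E_D\sqrt{ab})^2\ge h^2\ge K^{-2}$. Finally,
$$\|\xi_{D+x}-\xi_{D+y}\|^2\le\frac14\,\mathbb E_D[a+b]\;\mathbb E_D\frac{(a-b)^2}{a+b}=1-h\le1-\frac1K .$$

*Part 2.* Let $\eta=1-\tau$, $r=r_{D,x}$ and $\kappa=m_{D+x}(x)/m_D(x)$. By Lemma 1 and Markov's inequality,
$$\eta\le\mathbb E_D\min(1,r)\le\xi_{D+x}(r\le2/\eta)+\eta/2 .$$
Since $r=\kappa\,r_{D+x,x}$, inequality (3) at $D+x$ gives
$$\frac\eta2\le\Big(\frac{2(1+\beta)}{\eta\kappa}\Big)^{1/\beta}.$$
Rearranging and taking the supremum proves the bound on $K$.

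Now let $\tau\le1/2$ and $\sigma=\sqrt{\ln K}$, which we may assume positive. The bound just proved shows that $\sigma\le C$. By (3) and (2),
$$\mathbb E_D(1-r)_+^2\le2e\int_0^1(1-s)s^{1/\beta}ds=\frac{2e\beta^2}{(1+\beta)(1+2\beta)}\le2e^3\tau^2 .$$
Take $j=\lceil1/\sigma\rceil+2$. Since $\binom j3(r-1)_+^3\le r^j$, (5) gives
$$\mathbb E_D(r-1)_+^3\le6\sigma^3e^{(1+3\sigma)^2/2}\le C\sigma^3 .$$
Also $\mathbb E_D(r-1)_+\le\tau$, so Cauchy–Schwarz gives $\mathbb E_D(r-1)_+^2\le C\tau^{1/2}\sigma^{3/2}$. Adding the two parts and taking the supremum over $D,x$,
$$\sigma^2\le K-1\le2e^3\tau^2+C\tau^{1/2}\sigma^{3/2}.$$
One of the terms on the right is at least $\sigma^2/2$. In either case $\sigma\le C\tau$. ∎

**Proof of Theorem 4.** Let $P=\xi_{D+x}$, $Q=\xi_{D+y}$, $a=r_{D,x}$ and $b=r_{D,y}$. Both $a$ and $b$ are almost surely positive by (3), and the privacy loss is $Z=\ln(a/b)$.

*Part 1.* By (5), $r_{D+lx,y}\le K^{2l}b$ for every integer $l\ge0$. So (3) gives
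$$\xi_{D+lx}(b\le t)\le e\,(K^{2l}t)^{1/\beta}\qquad(t>0).\tag{7}$$
Put $j=\lceil2/\beta\rceil$ and $L=K^{(j+1)/2}$. Again by (5),
$$a^j\,dP=\mathbb E_D[a^{j+1}]\;d\xi_{D+(j+1)x}\le L^j\,d\xi_{D+(j+1)x}.\tag{8}$$
Split $\Theta$ into $\{a\le L\}$ and the sets $\{Le^{i\beta}<a\le Le^{(i+1)\beta}\}$ for $i\ge0$. Using (8), then (7) and $j\beta\ge2$, we obtain for $s>0$
$$\begin{aligned}
P(b\le sa)&\le P(b\le sL)+\sum_{i\ge0}e^{-ij\beta}\,\xi_{D+(j+1)x}\big(b\le sLe^{(i+1)\beta}\big)\\
&\le e\,\big(sLK^{2(j+1)}\big)^{1/\beta}\Big(1+\sum_{i\ge0}e^{1-i}\Big)\\
&\le15\,K^{5(j+1)/(2\beta)}\,s^{1/\beta}.
\end{aligned}$$
Taking $s=e^{-z}$, it remains to bound the prefactor.

If $\tau\le1/2$, then $\beta<4$ and $(j+1)/\beta\le10/\beta^2$. Also $\ln K\le C\tau^2\le C\beta^2$, so the prefactor is at most $C$.

If $\tau>1/2$, then $\beta>2$ and $j=1$. With $\eta=1-\tau$, (2) gives $1/\eta\le1+\beta$. Theorem 3 then yields
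$$K^{1/\beta}\le\big(2(1+\beta)^2\big)^{1/\beta}\,\frac2\eta\le\frac C\eta,$$
so the prefactor is at most $C\eta^{-5}$.

*Part 2.* By part 1 and (2), for every $B$,
$$P(B)-e^\epsilon Q(B)\le\mathbb E_P(1-e^{\epsilon-Z})_+=\int_\epsilon^\infty e^{\epsilon-z}P(Z>z)\,dz\le\frac{A\beta}{1+\beta}e^{-\epsilon/\beta}\le eA\tau e^{-\epsilon/\beta}.$$

*Part 3.* Write $\alpha=1+t$, so that $\mathsf D_\alpha(P\|Q)=t^{-1}\ln\mathbb E_Pe^{tZ}$. For $t<1/\beta$, integrating part 1 gives $\mathbb E_Pe^{tZ}\le1+At\beta/(1-t\beta)$.

For the second bound, Taylor's theorem gives
$$e^{tz}-1+t(e^{-z}-1)\le\tfrac12t(t+1)\big(z_+^2e^{tz}+(-z)_+^2e^{-z}\big).$$
When $t\le1/(2\beta)$, part 1 yields
$$\mathbb E_P[Z_+^2e^{tZ}]\le A\int_0^\infty\Big(2z+\frac{z^2}{2\beta}\Big)e^{-z/(2\beta)}dz=16A\beta^2 .$$
With $P$ and $Q$ exchanged, it yields $\mathbb E_P[(-Z)_+^2e^{-Z}]=\mathbb E_Q(-Z)_+^2\le2A\beta^2$. Since $\mathbb E_Pe^{-Z}=1$, we conclude that $\mathbb E_Pe^{tZ}\le1+9A\beta^2t(t+1)$. ∎

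**Proof of Corollary 5.** Theorem 4 gives $1\Rightarrow4$, and monotonicity of Rényi divergences gives $4\Rightarrow2$. The Bretagnolle–Huber inequality $\|P-Q\|^2\le1-e^{-\mathrm{KL}(P\|Q)}$ gives $2\Rightarrow1$. Theorem 3 gives $1\Leftrightarrow5$.

The implication $1\Rightarrow3$ is immediate. Conversely, $Q(B)\ge e^{-\epsilon}(P(B)-\delta)$ implies $P(B)-Q(B)\le1-e^{-\epsilon}(1-\delta)$, so $3\Rightarrow1$.

Inequality (3) and Markov's inequality give $1\Rightarrow6$. Under condition 6, choose $L$ so that the stated probability is at most $1/4$. Then
$$1-\|\xi_{D+x}-\xi_{D+y}\|=\mathbb E_D\min(r_{D,x},r_{D,y})\ge e^{-L}/2,$$
so $6\Rightarrow1$. The final dichotomy follows from Theorem 4 and $3\Rightarrow1$. ∎

**Proof of Corollary 6.** Rényi divergences add over independent samples. Put $l=\ln(1/\delta)$. By Theorem 4 and Markov's inequality, for any $0<t\le1/(2\beta)$ the total privacy loss exceeds $CN\tau^2(1+t)+l/t$ with probability at most $\delta$. Choose $t=\min\{1/(2\beta),\sqrt{l/N}/\tau\}$ and use $\beta\le C\tau$.

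The KL divergence for $N$ samples is at most $CN\tau^2$. By Pinsker's inequality, distinguishing therefore requires $N\ge1/(C\tau^2)$. Conversely, some pair of neighbouring posteriors differs by at least $\tau/2$ on some event. By Hoeffding's inequality, the frequency of that event distinguishes them with $C/\tau^2$ samples. ∎

**Proof of Corollary 7.** By (5), $m_D\le K^nm_\emptyset$. Hence $\|m_D-m_\emptyset\|\le1-K^{-n}\le n\ln K$.

Write $D=x_1+\dots+x_n$ and $R=\prod_ir_{\emptyset,x_i}$, so that $d\xi_D/d\xi=R/\mathbb E_\emptyset R$. By (5) and Hölder's inequality,
$$\mathbb E_\emptyset R=\prod_{i=1}^n\frac{m_{x_1+\dots+x_{i-1}}(x_i)}{m_\emptyset(x_i)}\ge K^{-n(n-1)},\qquad 
\mathbb E_\emptyset R^2\le\prod_{i=1}^n\big(\mathbb E_\emptyset r_{\emptyset,x_i}^{2n}\big)^{1/n}\le K^{n(2n-1)}.$$
Cauchy–Schwarz gives $\xi_D(B)\le K^{2n^2}\sqrt{\xi(B)}$. Both claims now follow from $\ln K\le C\tau^2$. ∎

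**Proof of Theorem 8.** Let $\pi$ be any prior of full support. By compactness, the infimum $\omega(t)$ of the masses of balls of radius $t$ is positive. Therefore
$$\rho_n:=\inf_{t>0}\{2nt+\ln(1/\omega(t))\}=o(n).$$
Integrating over a ball around a maximiser shows that every $2n$-Lipschitz function $F$ satisfies
$$\int e^F\,d\pi\ge e^{\max F-\rho_n}.\tag{9}$$
In particular $\mathrm{Reg}_n(\pi)\le\rho_n$.

*Part 1.* Assume $\Delta>\tau$, since regret is non-negative. Let $g=\sqrt{p_{\theta_1}p_{\theta_2}}$ attain $\Delta$. For $|D|<n$, the proof of Lemma 1(1) and Fubini's theorem give
$$\mathbb E_D\int(m_D-p_\theta)_+\,d\nu=\int\|\xi_D-\xi_{D+x}\|\,m_D(x)\,d\nu(x)\le\tau .$$
Since $(g-p_\theta)_+\le(g-m_D)_++(m_D-p_\theta)_+$, we get $\int(g-m_D)_+\,d\nu\ge\Delta-\tau$. As $\int g\,d\nu\le1$, some $x$ satisfies $m_D(x)\le(1-\Delta+\tau)g(x)$.

Start from the empty dataset and add such a record $n$ times. The resulting $D$ has
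$$\phi(D)\le e^{-n(\Delta-\tau)}\sqrt{p_{\theta_1}(D)p_{\theta_2}(D)},$$
which proves the regret bound. A prior of full support has regret $o(n)$, so its sensitivity is at least $\Delta$.

*Part 2.* Let $S=\max_\theta\|\ell_\theta\|_\infty$ and $M=\sqrt{n(1+\rho_n)}$. Then $M\to\infty$, $M=o(n)$ and $\rho_n=o(M)$. Define
$$d\xi^{(n)}\propto\exp\Big(M\int\ell_\theta\,d\nu\Big)\,d\pi .$$
Its density with respect to $\pi$ is at least $e^{-2MS}$, so its regret is at most $\rho_n+2MS=o(n)$.

Put $h=\epsilon/5$. Consider the compact set of triples with $\|\ell_{\theta_1}-\ell_{\theta_2}\|_\infty\ge h$ and $\ell_\theta\ge\frac12(\ell_{\theta_1}+\ell_{\theta_2})$. On this set,
$$\int\big[\ell_\theta-\tfrac12(\ell_{\theta_1}+\ell_{\theta_2})\big]\,d\nu\ge c$$
for some $c>0$. Indeed, a zero value would make $\sqrt{p_{\theta_1}p_{\theta_2}}$ integrate to one, which forces $p_{\theta_1}=p_{\theta_2}$.

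Fix $|D|<n$, and let $\hat\theta$ maximise $F(\theta)=M\int\ell_\theta\,d\nu+\ln p_\theta(D)$. For large $n$ this function is $2n$-Lipschitz. Let $G$ be the open ball of radius $h$ about $\hat\theta$. For $\theta\notin G$, evaluate $F$ at a member dominating $\sqrt{p_\theta p_{\hat\theta}}$ to get
$$F(\hat\theta)\ge\tfrac12\big(F(\hat\theta)+F(\theta)\big)+Mc .$$
Together with (9), this gives $\xi^{(n)}_D(G^c)\le\kappa_n:=e^{\rho_n-2Mc}\to0$.

Consequently, for all $x$,
$$e^{-h}(1-\kappa_n)\le m_D(x)/p_{\hat\theta}(x)\le e^h+e^{2S}\kappa_n .$$
For large $n$, uniformly in $D$ and $x$, we thus have $|\ln r_{D,x}|\le\epsilon/2$ on $G$ and $\xi^{(n)}_{D+x}(G^c)\le e^{2S}\kappa_n\le\delta$. These two bounds imply $(\epsilon,\delta)$-privacy. ∎

**Proof of Theorem 9.** For $b>0$ and $\epsilon\ge0$, direct integration gives
$$\int_0^1\big(1-e^\epsilon(1+b)u^b\big)_+\,du=b(1+b)^{-1-1/b}\,e^{-\epsilon/b}.\tag{10}$$
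Fix $b\in(0,\beta)$. For $M\ge1$, let $W$ have density proportional to $e^{-u^M}$ on $(0,\infty)$, and put
$$t_M=\mathbb E\big(1-W^b/\mathbb EW^b\big)_+ .$$
As $M\to\infty$, dominated convergence shows that $t_M$ tends to the value of (10) at $\epsilon=0$, which is less than $\tau$. Fix $M$ with $t_M<\tau$.

*The model.* For small $u_0,c_0,c_1>0$, take the uniform prior on $\Theta=[u_0,1]$ and set
$$p_u(0)=c_0u^b,\qquad p_u(\pm)=\tfrac12(1-c_0u^b)(1\pm c_1u^M).$$
Write $v=u^M$. On $[u_0^M,1]$, the second derivative of $\ln(1\pm c_1v)$ is at most $-c_1^2/4$. That of $\ln(1-c_0v^{b/M})$ tends uniformly to zero with $c_0$. So, given $u_0$ and $c_1$, all three likelihoods are log-concave in $v$ once $c_0$ is small enough. The Lebesgue density $f(u)$ of any posterior $\xi_D$, extended by zero, is then a log-concave function of $u^M$.

*Robustness.* Choose $\kappa>0$ with $\mathbb E(\kappa W)^b=\mathbb E_Du^b$, and let $f_0$ be the density of $\kappa W$. The ratio $f/f_0$ is also a log-concave function of $u^M$. Hence $\{f>f_0\}$ is an interval, with endpoints $u_1<u_2$ in $[u_0,1]$.

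Let $\psi(z)=(1-z/\mathbb E_Du^b)_+$, and let $l$ be the affine function that agrees with $\psi$ at $u_1^b$ and $u_2^b$. By convexity,
$$\big(\psi(u^b)-l(u^b)\big)\big(f(u)-f_0(u)\big)\le0\qquad\text{for all }u>0 .$$
The function $l(u^b)$ has the same integral under $f$ and $f_0$. Integrating therefore gives
$$\|\xi_D-\xi_{D+0}\|=\mathbb E_D\,\psi(u^b)\le\mathbb E\,\psi\big((\kappa W)^b\big)=t_M .$$
For the other two letters, $r_{D,\pm}\ge(1-c_0)(1-c_1)/(1+c_1)$, so $\|\xi_D-\xi_{D+\pm}\|\le c_0+2c_1$. Thus $\tau(\xi)\le t_M+2(c_0+2c_1)$, which is at most $\tau$ for small $c_0,c_1$.

*The limit.* Take a sequence of such models with $b\uparrow\beta$ and $u_0,c_1,c_0\to0$, choosing $b,M,u_0,c_1,c_0$ in that order. The densities of $\xi$ and $\xi_+$ converge to $1$ on $(0,1)$, and that of $\xi_0$ converges to $(1+\beta)u^\beta$. The convergence is pointwise, and hence in $L^1$ by Scheffé's lemma. The first two claims follow from (10). The third follows from Fatou's lemma, because
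$$\int_0^1\big((1+\beta)u^\beta\big)^{-1/\beta}du=\infty .$$
∎

## Appendix B. Proofs of Examples

**Proof of Lemma 10.** Relative to the uniform measure, the density at $x$ is the limit of the products of the doubled split probabilities along $x$. Since $S<\infty$, these products form a martingale bounded in every $L^j$, so moments pass to the limit. Let $n_k$ count the records of $D$ that share their first $k$ bits with $x$. Conjugacy gives
$$m_D(x)=\prod_{k\ge1}\frac{2(a_k+n_k)}{2a_k+n_{k-1}}\in(0,\infty).$$
Adding $x$ raises every $n_k$ by one, which multiplies the $k$-th factor by at most $1+1/a_k$. So $K\le e^S$, and Theorem 3 applies. ∎

**Proof of Lemma 11.** In a convex family, the arithmetic mean of two members dominates their geometric mean. In an exponential family, the member at the midpoint of the natural parameters is the geometric mean divided by its integral, which is at most one.

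For Bernoulli parameters $0<\theta_1<\theta_2<1$, a dominating member must satisfy $\theta\ge\sqrt{\theta_1\theta_2}>\theta_1$ and $1-\theta\ge\sqrt{(1-\theta_1)(1-\theta_2)}>1-\theta_2$. No such member exists when $\theta_1$ and $\theta_2$ are consecutive in the family. ∎

**Proof of Lemma 12.** For part 1, take Bernoulli parameters $\{0,c\}$, with prior mass $w=\tau/2$ on $0$. After at most $n$ zeros, the posterior mass of $0$ lies in $[w,w(1-c)^{-n}]$. After any one it vanishes. For small $c$, the sensitivity up to size $n$ is thus at most $\tau$, yet $\delta\ge w$ for every $\epsilon$.

For part 2, use the same example with the weight $1-c$ of a zero replaced by $1$. The same conclusions then hold at all sizes.

For part 3, take the uniform prior on the Bernoulli parameters $\{c,1-c\}$, with $c<1/2$. The posterior log-odds move by single steps on a lattice containing zero. Adding a record therefore changes the posterior by less than $1/2$. However, observing a single one takes the mass of the parameter $c$ from $1/2$ to $c$, so $\delta\ge1/2-e^\epsilon c$. Let $c\to0$. ∎
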